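# Adaptivity and Certification in Active Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels active bipartite ranking requires in dimension $d$ when the smoothness $\beta$ of the regression function is unknown. The learner must stop with a ROC curve uniformly within $\varepsilon$ of the optimal one, at confidence $1-\delta$.

- Up to logarithmic factors, the answer is a learning cost $H$ plus a certification cost $V\log(1/\delta)$, both of which depend on the instance. This is tight locally around every Hölder regression function bounded away from $0$ and $1$. At fixed confidence, adaptation is free if and only if $\beta\le d$.
- One strategy attains this bound for all $\beta>0$ without any smoothness input. Its probability of stopping with an inaccurate ranking is at most $\delta$ for *every measurable* regression function.

## 1 Introduction

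Bipartite ranking asks for a score that orders the feature space as the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$ does. A score is judged by its ROC curve. Making this curve nearly optimal at every false positive rate amounts to solving a continuum of classification problems, one for each threshold on $\eta$.

Cheshire, Laurent and Clémençon (2023) introduced the active version of the problem, for $\eta$ piecewise constant on a known grid. Cheshire and Clémençon (2026) extended it to Hölder continuous $\eta$. Their algorithm reaches accuracy $\varepsilon$ with probability $1-\delta$, after a number of queries that depends on the instance. It relies on known smoothness twice: to set the resolution of its estimates, and to decide when to stop.

The second use looks hard to remove, because confidence bands cannot adapt to smoothness (Low, 1997). In active classification, Locatelli, Carpentier and Kpotufe (2017) adapt without such bands. Their learner, however, has a fixed budget and never needs to know how accurate it is. We ask whether a ranking algorithm can adapt to smoothness while keeping a valid stopping rule, and at what cost.

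**Statistical results.** We define two complexities of an instance. The first, $H$, is the cost of estimating $\eta$ just precisely enough to rank. The second, $V$, is the cost of checking a good estimate, and does not involve $\beta$.

- For every $\beta>0$, about $H+V\log(1/\delta)$ queries suffice. A matching local lower bound holds for all strategies that are reliable at smoothness $\beta\wedge1$. For $\beta\le1$, this also determines the complexity when the smoothness is known. The factor $\log(1/\delta)$ multiplies only $V$, which can be polynomially smaller than $H$.
- For $\beta\le d$, $V$ is at most $H$ up to a logarithm, and order $H$ queries are needed even when $\beta$ is known. For $\beta>d$, adaptation can have a polynomial price. For example, if $\eta(X)$ has a bounded density, then $H\asymp\varepsilon^{-1-d/(2\beta)}$ and $V\asymp\varepsilon^{-3/2}$.

**Algorithmic results.** Our strategy separates finding a ranking from certifying it. The first part builds confidence bands under increasing guesses of $\beta$, and never lets a later band leave an earlier one. The second part audits the resulting score by querying random points repeatedly. The ROC loss is harmed only by errors that occupy enough mass near a common threshold, and such errors can be detected without any smoothness.

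**Paper outline.** Section 2 reviews earlier work, and Section 3 defines the problem and the two complexities. Section 4 presents the adaptive strategies with their upper and lower bounds. Section 5 describes the two subroutines. All proofs are in Appendix A.

## 2 Related Work in Ranking and Adaptive Learning

**Ranking.** Clémençon and Vayatis (2009) relate the vertical distance between ROC curves to a weighted classification error, and we use a version of their identity. Clémençon and Robbiano (2011) study passive minimax rates for plug-in rules.

The closest work is that of Cheshire and Clémençon (2026), who give problem-dependent upper and lower bounds for known smoothness. Their upper bound integrates a pointwise cost determined by a gap function. In our notation, with $p=\int\eta$ and the Bernoulli divergence replaced by its variance approximation, the relevant quantity is
$$
\mathcal I=\int\frac{\eta(1-\eta)+\Delta}{\Delta^{2+d/\beta}},\qquad
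\Delta(x)=(1-\eta(x))\wedge\inf\big\{z>0:\ z\,\mathbb P(|\eta(X)-\eta(x)|\le z)\ge\varepsilon p(1-\eta(x))\big\}.\tag{1}
$$
It is multiplied by a logarithmic factor that includes $\log(1/\delta)$. We show that $H\lesssim\mathcal I$ for $\beta\le1$. Up to logarithms, we therefore recover this bound without knowing $\beta$. Our results also separate the cost of confidence and cover higher smoothness.

**Adaptation.** Minsker (2012), Locatelli et al. (2017) and Shekhar, Ghavamzadeh and Javidi (2019) give adaptive active classifiers. From Locatelli et al. we take the rule that a run assuming more smoothness may not overwrite a run assuming less. We apply it to intervals rather than labels, as in the intersection of confidence intervals of Goldenshluger and Nemirovski (1997). Our lower bounds are local in a sense similar to those of Wang, Balakrishnan and Singh (2018) for noisy optimization.

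**Certification.** Balcan, Hanneke and Vaughan (2010) show that finding a good classifier can be much cheaper than verifying it. Karnin (2016) explores at constant confidence and then verifies, in order to isolate the dependence on $\delta$ in bandit problems. We use the same outer loop. Robins and van der Vaart (2006) obtain adaptive $L^2$ confidence sets, over a limited range of smoothness, by estimating the loss of an estimator. Our audit plays a similar role for the ROC loss. Its allocation of queries across scales follows Levin's work investment strategy from property testing (see Goldreich, 2017).

## 3 Preliminaries

### 3.1 The active ranking setting

The feature $X$ has the uniform law $\lambda$ on $[0,1]^d$. The function $\eta:[0,1]^d\to[0,1]$ is measurable, with $p=\int\eta\in(0,1)$. We write $\sigma^2=\eta(1-\eta)$.

A *test* is a measurable function $\varphi:[0,1]^d\to[0,1]$. Its true and false positive rates are
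$$
\mathrm{TP}(\varphi)=\frac1p\int\varphi\eta,\qquad \mathrm{FP}(\varphi)=\frac1{1-p}\int\varphi(1-\eta).
$$
A measurable real score $s$ defines the family $\mathcal T(s)$ of tests $\mathbf 1\{s>u\}+a\mathbf 1\{s=u\}$, with $u\in[-\infty,\infty]$ and $a\in[0,1]$. Its ROC curve and its loss are
$$
\mathrm{ROC}_s(\alpha)=\max\{\mathrm{TP}(\varphi):\varphi\in\mathcal T(s),\ \mathrm{FP}(\varphi)\le\alpha\},\qquad
D(s)=\sup_{\alpha\in[0,1]}\big(\mathrm{ROC}_\eta(\alpha)-\mathrm{ROC}_s(\alpha)\big).
$$
The family $\mathcal T(s)$ is totally ordered and forms a continuous path in $L^1$ from $0$ to $1$. The maximum is therefore attained with $\mathrm{FP}(\varphi)=\alpha$. By the Neyman–Pearson lemma, $\mathrm{ROC}_\eta(\alpha)$ is the maximum over all tests of level $\alpha$.

**Active sampling.** At each step, the learner chooses a point $x\in[0,1]^d$ and receives a fresh Bernoulli label of mean $\eta(x)$. After $\tau$ queries, it stops and returns a score $\hat s$. A strategy is *$(\varepsilon,\delta)$-sound* on a class if, for each $\eta$ in the class,
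$$
\mathbb P_\eta\big(\tau<\infty,\ D(\hat s)>\varepsilon\big)\le\delta .
$$
Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$.

### 3.2 Assumptions and Definitions

**Definition 1 (Grids).** Let $z_k=2^{-k}$, and let $\mathcal D_k$ be the partition of $[0,1)$ into half-open intervals of length $z_k$. Let $G(h)$ be the partition of $[0,1]^d$ into dyadic cubes whose side is the largest power of two not exceeding $h\wedge1$.

**Definition 2 (Hölder classes).** Let $r=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the regression functions whose derivatives of orders $1,\dots,r$ have norm at most $L$, and which satisfy
$$
\|\nabla^r\eta(x)-\nabla^r\eta(y)\|\le L|x-y|_\infty^{\beta-r}.
$$
The norms are multilinear operator norms for $|\cdot|_\infty$.

These classes decrease as $\beta$ grows. By Taylor's formula, on a cube of side $h$ each member is within $Lh^\beta$ of a polynomial of degree less than $\beta$.

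The next definition describes the regions where precision $z$ is already enough.

**Definition 3 (Light sets).** A measurable set $F$ is *$(z,\theta)$-light for a function $g$* if
$$
z\,\lambda\big(F\cap\{|g-u|\le z\}\big)\le\theta(1-u)\qquad\text{for all }u\in[0,1].
$$
When $g$ is not mentioned, it is $\eta$.

**Definition 4 (Complexities).** With infima over $(z,\theta)$-light sets $F$, and $\sup\emptyset=0$, define
$$
H_\beta(\theta)=\sup_{z>0}\ \inf_F\sum_{Q\in G(z^{1/\beta})}\ \sup_{x\in Q\setminus F}\frac{\sigma^2(x)+z}{z^2},
\qquad
V(\theta)=\sup_{z>0}\ \inf_F\ \frac1{\theta z}\int_{F^c}(\eta+z).
$$
We abbreviate $H=H_\beta(\varepsilon p)$ and $V=V(\varepsilon p)$. We write $H[\eta]$ and $V[\eta]$ when the instance varies.

Thus $H$ charges one estimate of precision $z$ to each cube in which that precision is needed. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ depend only on $\beta,L,d$, and on $\kappa$ when we assume $\kappa\le\eta\le1-\kappa$.

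**Proposition 1 (Size of the complexities).** *Let $\eta\in\Sigma(\beta,L)$.*

1. *If $\beta\le1$, then $H\lesssim\mathcal I$, where $\mathcal I$ is given by (1).*
2. *If $\beta\le d$, then $V\lesssim H\log(2H)$.*
3. *Let $\kappa\le\eta\le1-\kappa$ and $\varepsilon\le1/4$. If $\eta$ is constant, then $H\asymp\varepsilon^{-2-d/\beta}$ and $V\asymp\varepsilon^{-2}$. If $\eta(X)$ has a bounded density, then $H\asymp\varepsilon^{-1-d/(2\beta)}$ and $V\asymp\varepsilon^{-3/2}$, with constants that also depend on the density bound.*

## 4 Adaptive Results

A *band* $B$ assigns a closed interval $B(x)\subset[0,1]$ to each point. It is *valid* if $\eta(x)\in B(x)$ for all $x$.

Our strategies use two subroutines, described in Section 5. The first, BAND, computes a band from a guess $(b,\Lambda)$ of $(\beta,L)$ and a tolerance $\theta$. The second, AUDIT, accepts or rejects a score. Each also receives a confidence level, a budget and a depth $K$.

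**Algorithm 1: Ranking with a fixed budget**

*Input:* $n\ge2$ and $\delta$. Set $K=\lceil3\log_2n\rceil$ and $B\equiv[0,1]$.

For $i=1,\dots,K^2$, and within each $i$ for $j=1,\dots,K$:

1. Compute $B'=\mathrm{BAND}(b=i/K,\ \Lambda=K,\ \theta=2^{-j},\ \delta/K^3,\ n/K^3,\ K)$.
2. For each $x$, replace $B(x)$ by the image of $B'(x)$ under the projection onto $B(x)$.

*Output:* $\hat s(x)=\min B(x)$.

The projection returns the intersection when the two intervals meet. Otherwise it returns an endpoint of $B(x)$. A wrong guess of the smoothness therefore cannot undo earlier work.

**Algorithm 2: Ranking with a fixed confidence**

*Input:* $\varepsilon$ and $\delta$.

For $r=2,3,\dots$, set $n=2^r$, $K=3r$ and $\delta_r=\delta/(2r^2)$, and use fresh queries as follows.

1. Query $n$ uniform points. Let $S$ be the number of positive labels, and set $\theta=\varepsilon S/(14Kn)$. If $S<6\log(1/\delta_r)$ or $\theta<2^{-K}$, go to the next round.
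2. Obtain $\hat s$ from Algorithm 1 with inputs $n$ and $1/16$.
3. If $\mathrm{AUDIT}(\hat s,\theta,\delta_r,n,K)$ accepts, stop and return $\hat s$.

The two parts are linked by a property that the first produces and the second can test.

**Definition 5 (Accurate scores).** For a score $s\ge0$ with $\sup s<1$, let $\nu_s(dx)=dx/(1-s(x))$ and
$$
M_a(s)=\sup_{j\ge0}\ \max_{I\in\mathcal D_j}\ z_j\,\nu_s\big(s\in I,\ |\eta-s|>az_j\big).
$$
The score is *$\theta$-accurate* if $M_{1/4}(s)\le\theta$ and $1-\eta\le2(1-s)$ almost everywhere.

### 4.1 Main Results

The upper bounds rest on two deterministic facts. Note that $M_{1/2}\le M_{1/4}$.

**Proposition 2 (From accuracy to ROC loss).** *For every measurable $\eta$ and every score $s$ with values in $[0,1-2^{-K}]$,*
$$
pD(s)\le6K\,M_{1/2}(s)+2^{-K}.
$$

**Proposition 3 (Aggregation of bands).** *The output of Algorithm 1 takes values in $[0,1-2^{-K}]$. If the first $t$ bands computed are valid, the output lies in each of them, whatever the later bands are.*

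#### 4.1.1 Adaptive Bounds for a Fixed Budget

**Theorem 1 (Upper bound).** *Let $\eta\in\Sigma(\beta,L)$, for any $\beta,L>0$. If*
$$
n\ge C\,H\log^c(n)\log(2/\delta),
$$
*then Algorithm 1 uses at most $n$ queries and satisfies $D(\hat s)\le\varepsilon$ with probability at least $1-\delta$.*

The algorithm is given none of $\beta$, $L$, $p$ and $\varepsilon$.

#### 4.1.2 Adaptive Bounds for a Fixed Confidence

**Theorem 2 (Upper bound).** *Algorithm 2 is $(\varepsilon,\delta)$-sound on the class of all measurable regression functions. For all $\beta,L>0$ and all $\eta\in\Sigma(\beta,L)$,*
$$
\mathbb E_\eta\tau\le C\,T\log^c(2T),\qquad\text{where }T=H+V\log(1/\delta).
$$

For the lower bounds, consider the instances that are close to $\eta$ and, up to logarithms, no more complex:
$$
\mathcal N(\eta)=\Big\{\eta'\in\Sigma(\beta,L):\ \|\eta'-\eta\|_\infty\le C_0\sqrt\varepsilon,\quad
\frac{H[\eta']}{H[\eta]}\vee\frac{V[\eta']}{V[\eta]}\le\log^{C_0}(1/\varepsilon)\Big\}.
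$$
By construction, the bounds of Theorems 1 and 2 at $\eta$ hold throughout $\mathcal N(\eta)$, up to logarithmic factors.

**Theorem 3 (Lower bounds).** *Let $\beta>0$ and $\kappa\in(0,1/2)$, and let $L\ge L_0(\beta,d,\kappa)$ be large enough. There are $C_0,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all $\delta\le1/8$, and every $\eta\in\Sigma(\beta,L/2)$ with $\kappa\le\eta\le1-\kappa$. The strategies may depend on $\eta$, $\beta$ and $L$.*

1. *Every strategy that is $(\varepsilon,\delta)$-sound on $\Sigma(\beta\wedge1,L)$ satisfies*
$$
\mathbb E_\eta\tau\gtrsim V\log(1/\delta)\qquad\text{and}\qquad
\sup_{\eta'\in\mathcal N(\eta)}\mathbb E_{\eta'}\tau\gtrsim H+V\log(1/\delta).
$$
2. *If $\beta\le d$, every strategy that is $(\varepsilon,\delta)$-sound merely on $\mathcal N(\eta)$ satisfies $\sup_{\eta'\in\mathcal N(\eta)}\mathbb E_{\eta'}\tau\gtrsim H$.*

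Part 1 matches Theorem 2 for every $\beta$. Part 2 includes strategies with a fixed budget, so it matches Theorem 1 for $\beta\le d$.

**Corollary 1 (Transition at $\beta=d$).** *Fix $\delta\le1/8$ and a large enough $L$.*

1. *Let $\beta\le d$, and let $\eta$ be as in Theorem 3. The worst expected cost of Algorithm 2 on $\mathcal N(\eta)$ is within a power of $\log(1/\varepsilon)$ of that of the best sound strategy that knows $\beta$ and $L$.*
2. *Let $\beta>d$ and $\eta(x)=1/4+x_1/2$. Some strategy that is sound on $\Sigma(\beta,L)$ has expected cost $O(\varepsilon^{-1-d/(2\beta)}\log^c(1/\varepsilon))$ throughout $\mathcal N(\eta)$. Every strategy that is sound on $\Sigma(1,L)$ has $\mathbb E_\eta\tau\gtrsim\varepsilon^{-3/2}$, which is polynomially larger.*

**Remark 4.1.** In the last example, the relevant precision is $z=\sqrt\varepsilon$. Learning spends $z^{-2}$ queries on each of $z^{-d/\beta}$ cubes. Certification spends $z^{-2}$ queries on each of $z^{-1}$ intervals of score values. The two counts agree when $\beta=d$. Beyond that point, Algorithm 1 finds a good ranking long before any adaptive strategy can certify one.

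### 4.2 General Remarks

**Why an adaptive stopping rule exists.** The obstruction to adaptive confidence bands is a narrow bump that the data may miss. Such a bump has little effect on a ROC curve. Algorithm 2 makes no claim about $\|\hat s-\eta\|_\infty$. It certifies only that errors of each size have little mass in each range of scores.

**Scope.** The upper bounds allow $\eta$ to vanish, and are finite exactly when $\max\eta<1$. The lower bounds require $\eta$ to stay away from $0$ and $1$. For $\beta>d$, we do not claim that $H$ is optimal among strategies that know $\beta$. We count queries only, and have not optimized the logarithmic factors.

## 5 Non-Adaptive Subroutines

### 5.1 Description of the Subroutines

We use approximate barycentric spanners (Awerbuch and Kleinberg, 2008). Let $m$ be the dimension of the space of polynomials of degree less than $b$. Every nonempty $A\subset[0,1]^d$ contains at most $m$ *nodes* $x_i$, with associated polynomials $a_i$, such that
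$$
|a_i(x)|\le2\quad\text{and}\quad q(x)=\sum_ia_i(x)q(x_i)\qquad\text{for all }x\in A\text{ and }\deg q<b.\tag{2}
$$
To see this, fix a basis of the restrictions of these polynomials to $A$. Choose nodes whose evaluation determinant is, in absolute value, at least half its supremum. Cramer's rule then gives (2).

**Algorithm 3: BAND**

*Input:* $b,\Lambda,\theta,\delta,n,K$, with $n\le2^K$. Set $A_0=[0,1]^d$ and $g_0=0$.

For $k=0,\dots,K-1$:

1. Let $G_k=G\big((z_k/(24m\Lambda))^{1/b}\big)$. For $F\subset A_k$ and $Q\in G_k$, set
$$
v_Q(F)=\sup\{g_k(x)(1-g_k(x))+z_k:\ x\in(Q\cap A_k)\setminus F\}.
$$
2. Among the sets $F\subset A_k$ that are $(5z_k,\theta)$-light for $g_k$, choose $F_k$ minimizing $\sum_Qv_Q(F)$. Set $A_{k+1}=A_k\setminus F_k$.
3. For each $Q$ meeting $A_{k+1}$, query each node of $Q\cap A_{k+1}$
$$
\big\lceil768\,m^2v_Q(F_k)z_k^{-2}\log(2^{K+1}/\delta)\big\rceil
$$
times, and let $\bar Y_i$ be the average label at node $x_i$. If this step would exceed the total budget $n$, leave the loop instead.
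4. On $Q\cap A_{k+1}$, let $g_{k+1}$ be the multiple of $z_{k+1}$ in $[0,1]$ nearest to $\sum_ia_i\bar Y_i$.

*Output:* $B(x)=[g_k(x)-z_k,\ g_k(x)+z_k]\cap[0,1]$, where $k$ is the last level at which $g_k(x)$ was defined.

The minimum in step 2 exists because the objective takes finitely many values. We call the run *complete* if the loop ends with $A_K=\emptyset$.

**Algorithm 4: AUDIT**

*Input:* $s,\theta,\delta,n,K$, with $0\le s\le1-2^{-K}$ and $2^{-K}\le\theta\le1$.

1. Call $I\in\mathcal D_j$ *heavy* if $z_j\nu_s(s\in I)>\theta$. This forces $j<2K$. For each heavy $I$, set
$$
q_I=\frac{\theta}{z_j\nu_s(s\in I)},\qquad v_I=z_j+\sup_{t\in I}t(1-t),
$$
$$
J_I=\Big\lceil\frac{24}{q_I}\log\frac{4^{K+2}}\delta\Big\rceil,\qquad
R_I=\Big\lceil\frac{192\,v_I}{z_j^2}\log\frac{64}{q_I}\Big\rceil .
$$
2. If $\sum_IJ_IR_I>n$, reject.
3. For each heavy $I\in\mathcal D_j$, draw $J_I$ independent points from $\nu_s$ conditioned on $\{s\in I\}$. Query each point $x$ exactly $R_I$ times. Flag it if its average label differs from $s(x)$ by more than $3z_j/8$.
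4. Accept if, for every heavy $I$, fewer than $q_IJ_I/4$ points are flagged. Otherwise reject.

### 5.2 Non-Adaptive Results

**Theorem 4 (BAND).** *Let $\eta\in\Sigma(\beta,L)$, $b\le\beta$, $\Lambda\ge L\vee1$ and $\theta\le1$. With probability at least $1-\delta$, the following hold.*

1. *The band is valid.*
2. *If the run is complete, every score $s$ in the band with $\sup s<1$ is $2\theta$-accurate.*
3. *The run is complete provided that $2^K\ge192H_\beta(\theta)^3$ and, for a constant $C_d$ depending only on $d$,*
$$
n\ge C_d\,Km^3(144m\Lambda)^{d/b}\,2^{Kd(1/b-1/\beta)}\,H_\beta(\theta)\log(2^{K+1}/\delta).
$$

**Theorem 5 (AUDIT).** *Let $\eta$ be measurable.*

1. *If $M_{1/2}(s)>\theta$, the audit accepts with probability at most $\delta$.*
2. *Suppose that $s$ is $\theta/32$-accurate, that $\eta\le1-2^{-K}$, and that $n\ge CK^3(K+\log(1/\delta))V(\theta)$ for a large absolute constant $C$. Then the audit accepts with probability at least $15/16$.*

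### 5.3 Remarks on the Subroutines

**Choosing what to refine.** For $\beta>1$, a level set can cross many cubes while carrying little mass in them. Refining all points near a crowded score value could then be wasteful. Step 2 of BAND may abandon such points, as long as their total effect on each threshold is small.

**Errors of different sizes.** Large errors can be harmful while rare, but each is cheap to recognize. Small errors are expensive to recognize, but matter only when they are common within some range of scores. The choices of $J_I$ and $R_I$ balance these two effects.

## Conclusion

Active bipartite ranking does not need known smoothness, either to find a good score or to stop safely. Its cost splits into a learning term and a certification term, and at fixed confidence the second is essentially free up to smoothness $d$. Two questions remain: the local complexity for known $\beta>d$, and matching lower bounds when $\eta$ approaches $0$ or $1$.

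## Appendix A. Proofs

We use the Chernoff and Bernstein inequalities in the following forms. If $S$ is a sum of independent $[0,1]$-valued variables, then
$$
\mathbb P(S\ge t)\le e^{-t/6}\ \text{ for }t\ge2\,\mathbb ES,\qquad
\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}.\tag{3}
$$
If $\bar Y$ is the average of $t$ i.i.d. Bernoulli variables of variance at most $v$, and $0<a\le v$, then
$$
\mathbb P(|\bar Y-\mathbb E\bar Y|>a)\le2e^{-ta^2/(3v)}.\tag{4}
$$

### A.1 Properties of the complexities

**Lemma 1.**

(a) *Subsets of light sets are light. If $y\ge0$, $F$ is $(z+y,\theta)$-light for $g$, and $|g-g'|\le y$ on $F$, then $F$ is $(z,\theta)$-light for $g'$.*

(b) *Both complexities are nonincreasing in $\theta$. For $\ell\ge1$,*
$$
H_\beta(\theta/\ell)\le2^d\ell^{2+d/\beta}H_\beta(\theta),\qquad V(\theta/\ell)\le\ell^2V(\theta).
$$

(c) *If $F$ is $(z,\theta)$-light for a $[0,1]$-valued $g$, then $g<1-z$ almost everywhere on $F$, and $\lambda(F)\le(1+\frac1{2z})\theta/z$. In particular, $\lambda(F)\le5/8$ when $\theta\le1$ and $z=2\sqrt\theta$.*

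(d) *Let $\theta\le1$, and let $\eta$ be continuous with maximum $\bar\eta$. The whole cube is $(z,\theta)$-light when $z\le\theta(1-\bar\eta)/2$. Moreover,*
$$
H_\beta(\theta)\ge\max\Big\{1,\ \frac1{2\sqrt\theta},\ \frac1{2(1-\bar\eta)}\Big\},\qquad V(\theta)\ge\frac1\theta .
$$

(e) *Let $s\ge0$ with $\sup s<1$. If $F$ is $(z,\theta)$-light for $s$, then $\nu_s(F\cap\{s\in I\})\le\theta/z$ for every interval $I$ of length at most $z$.*

*Proof.* (a) On $F$, the inequality $|g'-u|\le z$ implies $|g-u|\le z+y$.

(b) Monotonicity is immediate. Every $(\ell z,\theta)$-light set is $(z,\theta/\ell)$-light. Each cube of $G((\ell z)^{1/\beta})$ contains at most $2^d\ell^{d/\beta}$ cubes of $G(z^{1/\beta})$. Substituting these facts in Definition 4 gives both inequalities.

(c) For the first claim, take $u=1$. For the second, cover $[0,1]$ by $\lceil1/(2z)\rceil$ windows $[u-z,u+z]$.

(d) If $z\le\theta(1-\bar\eta)/2$ and $\{|\eta-u|\le z\}$ is nonempty, then $1-u\ge(1-\bar\eta)/2$. Hence $z\le\theta(1-u)$, and the cube is light.

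Whenever the whole cube is not $(z,\theta)$-light, we have $H_\beta(\theta)\ge1/z$. By (c), this applies to $z=1$, to $z=2\sqrt\theta$, and to every $z>1-\bar\eta$. At $z=1$ all light sets are null, which gives the bound on $V$.

(e) Let $u$ be the supremum of $s$ on $F\cap\{s\in I\}$. On this set, $u-z\le s\le u$. Its Lebesgue measure is thus at most $\theta(1-u)/z$, and the density of $\nu_s$ on it is at most $1/(1-u)$. ∎

**Proof of Proposition 1.** Put $\theta=\varepsilon p$.

*Part 1.* Scales $z>1$ contribute at most $5/4$ to $H$, while $\mathcal I\ge1$. Fix $z\le1$ and let $F=\{\Delta>4z\}$. If some $x\in F$ has $|\eta(x)-u|\le z$, then
$$
z\lambda(|\eta-u|\le z)\le z\lambda(|\eta-\eta(x)|\le2z)<\theta(1-\eta(x))/2\le\theta(1-u).
$$
So $F$ is $(z,\theta)$-light.

Let $Q\in G(z^{1/\beta})$ contain a point $x\notin F$, and let $y\in Q$. Then $|\eta(y)-\eta(x)|\le Lz$. We claim that $\Delta(y)\le5(1+L)z$. This is clear if $1-\eta(x)\le4z$. Otherwise, it follows from
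$$
5z\lambda(|\eta-\eta(x)|\le5z)\ge\theta(1-\eta(x))\qquad\text{and}\qquad1-\eta(y)\le(1+L)(1-\eta(x)).
$$
Also $\lambda(Q)\ge2^{-d}z^{d/\beta}$, and $\sigma^2$ varies by at most $Lz$ on $Q$. The contribution of $Q$ to $H$ is therefore at most $C\int_Q(\sigma^2+\Delta)\Delta^{-2-d/\beta}$. Summing over $Q$ proves the claim.

*Part 2.* Assume $H<\infty$. Since $\beta\le d$, the cubes of $G(z^{1/\beta})$ have volume at most $z$. For every $z>0$, there is thus a $(z,\theta)$-light set $F_z$ with
$$
\int_{F_z^c}(\sigma^2+z)\le2z^3H.\tag{5}
$$

We first show that $H\gtrsim\theta^{-3/2}$. The layers $S_a=\{a/2<\sigma^2+\theta\le a\}$, for $a=2,1,1/2,\dots$, partition the cube. Since $\sum_aa^{1/8}<\infty$, one of them has mass $w\gtrsim a^{1/8}$. Necessarily $a\ge\theta$.

On this layer, $\min(\eta,1-\eta)\le2a$. Taking $z=8\sqrt{a\theta}/w\ge\theta$, we get
$$
\lambda(F_z\cap S_a)\le2(a/z+1)\theta/z\le w/2 .
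$$
By (5), $2z^3H\ge wa/4$. Hence $H\gtrsim w^4a^{-1/2}\theta^{-3/2}\gtrsim\theta^{-3/2}$.

Now fix any $z>0$. Consider the layers $E_\gamma=\{\gamma/2<1-\eta\le\gamma\}$, for $\gamma=1,1/2,\dots$. By Lemma 1(d), $O(\log(2H))$ of them cover the cube. On $E_\gamma$ we have $\sigma^2+z\ge\gamma(\eta+z)/2$.

Put $y=\sqrt{\theta\gamma}$. If $z\le y$, then (5) gives
$$
\frac1{\theta z}\int_{E_\gamma\setminus F_z}(\eta+z)\le\frac{4z^2H}{\theta\gamma}\le4H .
$$
If $z>y$, we use $(\eta+z)/z\le(\eta+y)/y$ and the preceding bound at scale $y$. Windows centred in $[1-\gamma,1]$ give $\lambda(E_\gamma\cap F_y)\le(\gamma/y+1)\theta\gamma/y=\gamma+y$. Therefore
$$
\frac1{\theta z}\int_{E_\gamma}(\eta+z)\le4H+\frac{2(\gamma+y)}{\theta y}\le4H+4\theta^{-3/2}\lesssim H .
$$
Summing over the layers proves the claim.

*Part 3.* If the whole cube is light at all scales below $y\le1$, then $H\lesssim y^{-2-d/\beta}$ and $V\lesssim1/(\theta y)$. If all $(y,\theta)$-light sets have mass at most $5/8$, the reverse inequalities hold.

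For constant $\eta$, the first condition holds with $y=\kappa\theta/2$ and the second with $y=2\theta$. For a bounded density, the first holds with $y$ a small multiple of $\sqrt\theta$, and the second with $y=2\sqrt\theta$. Finally, $\theta\asymp\varepsilon$. ∎

### A.2 Proofs of Propositions 2 and 3

For any two tests and any $u\in[0,1]$,
$$
\int(\varphi^*-\varphi)(\eta-u)=p(1-u)\big(\mathrm{TP}(\varphi^*)-\mathrm{TP}(\varphi)\big)-(1-p)u\big(\mathrm{FP}(\varphi^*)-\mathrm{FP}(\varphi)\big).\tag{6}
$$

**Proof of Proposition 2.** Fix $\alpha$. Let $\varphi^*\in\mathcal T(\eta)$ and $\varphi\in\mathcal T(s)$ attain the two ROC curves, each with false positive rate $\alpha$. The threshold $u$ of $\varphi$ can be taken in $[0,1-2^{-K}]$.

The integrand in (6) is positive only on the set $E$ where $u$ lies weakly between $s$ and $\eta$. The map $t\mapsto(\eta-t)/(1-t)$ is nonincreasing, so on $E$ we have $|\eta-u|/(1-u)\le|\eta-s|/(1-s)$. Hence
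$$
p\big(\mathrm{ROC}_\eta(\alpha)-\mathrm{ROC}_s(\alpha)\big)\le\int_E|\eta-s|\,d\nu_s .
$$
Consider the part of $E$ where $z_j/2<|\eta-s|\le z_j$. There $|s-u|\le z_j$, so $s$ lies in one of three intervals of $\mathcal D_j$. This part contributes at most $3M_{1/2}(s)$.

Sum over $j<2K$. The remaining points have $|\eta-s|\le2^{-2K}$, and contribute at most $2^{-K}$. ∎

**Proof of Proposition 3.** Every lower endpoint returned by BAND is at most $1-2^{-K}$. After a projection, the new lower endpoint is at most the larger of the two lower endpoints involved. This proves the first claim.

During the first $t$ updates, both intervals contain $\eta(x)$, so each update takes their intersection. Every later update replaces $B(x)$ by a nonempty subinterval. ∎

### A.3 Proof of Theorem 4

**Step 1: Validity.** Suppose that $|g_k-\eta|\le z_k$ on $A_k$, as is the case for $k=0$. The labels at a node in $Q$ then have variance at most $v_Q(F_k)$. By (4), their average has error greater than $z_k/(16m)$ with conditional probability at most $\delta2^{-K}$.

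Suppose that no node of level $k$ has such an error. On each $Q\in G_k$, the function $\eta$ is within $z_k/(24m)$ of a polynomial of degree less than $b$. By (2), on $Q\cap A_{k+1}$,
$$
\Big|\sum_ia_i\bar Y_i-\eta\Big|\le2m\frac{z_k}{16m}+(2m+1)\frac{z_k}{24m}\le\frac{z_k}4 .
$$
Rounding adds at most $z_k/4$, so $|g_{k+1}-\eta|\le z_{k+1}$ on $A_{k+1}$.

At most $n\le2^K$ nodes are queried. A union bound over the first node to fail proves part 1. We work on this event from now on.

**Step 2: Accuracy.** In a complete run, $F_0,\dots,F_{K-1}$ partition the cube. Let $s$ lie in the band. On $F_k$, we have $|s-g_k|\le z_k$ and $|s-\eta|\le2z_k$. By Lemma 1(a), $F_k$ is $(4z_k,\theta)$-light for $s$.

By Lemma 1(c), $1-s>4z_k$ almost everywhere on $F_k$. This gives $1-\eta\le2(1-s)$.

A point with $|\eta-s|>z_j/4$ belongs to some $F_k$ with $z_k\ge z_j/4$. For $I\in\mathcal D_j$, Lemma 1(e) then gives
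$$
\nu_s\big(s\in I,\ |\eta-s|>z_j/4\big)\le\sum_{k:\,z_k\ge z_j/4}\frac\theta{4z_k}\le\frac{2\theta}{z_j}.
$$
This proves part 2.

**Step 3: Number of queries.** If $F$ is $(6z_k,\theta)$-light for $\eta$, then $F\cap A_k$ is feasible in step 2 of the algorithm. On $A_k$, we also have $g_k(1-g_k)+z_k\le\sigma^2+6z_k$. Each cube of $G((6z_k)^{1/\beta})$ contains at most
$$
\Gamma=2^d(144m\Lambda)^{d/b}2^{Kd(1/b-1/\beta)}
$$
cubes of the finer grid $G_k$. Taking the infimum over $F$ yields
$$
\sum_Qv_Q(F_k)\le36\,\Gamma z_k^2H_\beta(\theta).
$$
Each level thus costs $O\big(m^3\Gamma H_\beta(\theta)\log(2^{K+1}/\delta)\big)$ queries, and the stated budget covers all $K$ levels.

By Lemma 1(d), $1/(\theta(1-\bar\eta))\le8H_\beta(\theta)^3\le2^K/24$. The whole cube is therefore $(6z_{K-1},\theta)$-light. The minimum at level $K-1$ is then zero, which forces $A_K=\emptyset$. ∎

### A.4 Proof of Theorem 5

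**Step 1: Testing one point.** Let $I\in\mathcal D_j$ be heavy, let $s(x)\in I$, and write $z=z_j$ and $e=|\eta(x)-s(x)|$.

If $e\le z/4$, then $\sigma^2(x)\le v_I$. By (4) with $a=z/8$, the point is flagged with probability at most $q_I/32$.

If $e>z/2$, the point escapes a flag only if its average label is at distance at least $e/4$ from $\eta(x)$. By Chebyshev's inequality, this has probability at most
$$
\frac{16(v_I+e)}{R_Ie^2}\le\frac{96\,v_I}{R_Iz^2}\le\frac12 .
$$

**Step 2: Counting flags.** Suppose that $M_{1/2}(s)>\theta$. Then some heavy $I\in\mathcal D_j$ has a conditional proportion greater than $q_I$ of points with $e>z_j/2$. Each draw for this interval is flagged with probability at least $q_I/2$. By (3), the audit accepts with probability at most $\exp(-q_IJ_I/16)\le\delta$. This proves part 1.

Suppose instead that $s$ is $\theta/32$-accurate. For every heavy $I$, a draw is flagged with probability at most $q_I/32+q_I/32$. By (3), $I$ causes a rejection with probability at most $\exp(-q_IJ_I/24)\le4^{-K-2}$. There are fewer than $4^K$ heavy intervals, so the total is at most $1/16$.

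**Step 3: The budget suffices.** Assume the hypotheses of part 2, and fix a level $z=z_j$. Let $F$ be $(2z,\theta/2)$-light for $\eta$, and let $E=\{|\eta-s|\le z/4\}$. For $I\in\mathcal D_j$, accuracy and Lemma 1(a),(e) give
$$
z\nu_s(\{s\in I\}\setminus E)\le\theta/32,\qquad z\nu_s(\{s\in I\}\cap E\cap F)\le\theta/2 .
$$
If $I$ is heavy, at least a third of $\nu_s(s\in I)$ therefore lies in $E\setminus F$. On $\{s\in I\}$, we have $v_I\le s(1-s)+2z$. Hence
$$
\sum_{I\in\mathcal D_j\text{ heavy}}v_I\,\nu_s(s\in I)
\le3\int_{E\setminus F}\Big(s+\frac{2z}{1-s}\Big)
\le3\int_{F^c}(\eta+2z)+12z\int\frac1{1-\eta}.
$$
The infimum over $F$ of $\int_{F^c}(\eta+2z)$ is at most $\theta zV(\theta/2)\le4\theta zV(\theta)$.

By Lemma 1(c), $\lambda(\eta\ge1-y)\le\theta yV(\theta)$ for every $y>0$. Summing over dyadic $y\in[2^{-K},1]$ gives $\int(1-\eta)^{-1}\le2(K+1)\theta V(\theta)$. The displayed sum is therefore $O(K\theta zV(\theta))$.

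Since $q_I\ge4^{-K}$,
$$
J_IR_I\lesssim K\big(K+\log(1/\delta)\big)\frac{v_I\,\nu_s(s\in I)}{\theta z}.
$$
Summing over the heavy intervals and the $2K$ levels gives $O\big(K^3(K+\log(1/\delta))V(\theta)\big)$. So the audit does not reject in its step 2, and part 2 follows. ∎

### A.5 Proofs of Theorems 1 and 2

**Lemma 2.** *Let $\eta\in\Sigma(\beta,L)$ and $\theta\le1$. If $n\ge CK^cH_\beta(\theta)\log(2/\delta)$, then the output of Algorithm 1 is $\theta$-accurate with probability at least $1-\delta$.*

*Proof.* Since $H_\beta(\theta)\ge1$, a large $C$ ensures that $K\ge\max(L,\beta,2/\beta)$. Let $b=i^*/K$ be the largest guess not exceeding $\beta$. Then $b\ge\beta/2$ and $K(1/b-1/\beta)\le2/\beta^2$.

Choose $j$ with $\theta/4<2^{-j}\le\theta/2$. By Lemma 1(d), $2^j\le16H_\beta(\theta)^2\le n^3$, so $j\le K$.

With probability at least $1-\delta$, the conclusions of Theorem 4 hold for all runs with $i\le i^*$. By Lemma 1(b) and $2^K\ge n^3$, the run $(i^*,j)$ meets both conditions for completion when $C$ and $c$ are large enough. By Proposition 3, the output lies in its band. The output is therefore $2^{1-j}$-accurate, and $2^{1-j}\le\theta$. ∎

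**Proof of Theorem 1.** The $K^3$ runs use at most $n$ queries in total. Take $\theta=\varepsilon p/(7K)$. By Lemma 1(b), the hypothesis of Lemma 2 holds, and by Lemma 1(d), $\theta\ge2^{-K}$. With probability at least $1-\delta$, Proposition 2 then gives $pD(\hat s)\le7K\theta=\varepsilon p$. ∎

**Proof of Theorem 2.**

**Step 1: Soundness.** Fix a round $r$. By (3), the event $S\ge\max(2np,\,6\log(1/\delta_r))$ has probability at most $\delta_r$. By Theorem 5, so does the event that a score with $M_{1/2}(\hat s)>\theta$ is accepted.

Outside these two events, a score returned in round $r$ satisfies
$$
pD(\hat s)\le7K\theta=\frac{\varepsilon S}{2n}\le\varepsilon p .
$$
Since $\sum_{r\ge2}2\delta_r<\delta$, the algorithm is sound. No smoothness has been used.

**Step 2: Stopping.** Assume $T<\infty$, and consider a round with $n=2^r\ge Cr^cT$. By Lemma 1(d), $V\ge1/(\varepsilon p)$ and $\eta\le1-2^{-K}$.

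By (3), $S\ge np/2$ with probability at least $15/16$. On this event, $\theta\ge\varepsilon p/(28K)$ and the round is not skipped. By Lemmas 1(b) and 2, $\hat s$ is then $\theta/32$-accurate with probability at least $15/16$. If it is, Lemma 1(b) and Theorem 5 show that it is accepted with probability at least $15/16$.

Each such round thus fails to stop with conditional probability less than $1/4$. The condition on $r$ holds for all $r\ge r_0$, where $2^{r_0}\lesssim T\log^c(2T)$. Round $r$ costs at most $3\cdot2^r$ queries, so
$$
\mathbb E_\eta\tau\le6\cdot2^{r_0}+\sum_{i\ge1}3\cdot2^{r_0+i}4^{-i}=9\cdot2^{r_0}.\qquad∎
$$

### A.6 Proof of Theorem 3

#### A.6.1 Common construction

Apply (6) with $\varphi^*=\mathbf 1\{\eta>u\}$, and with the test that attains $\mathrm{ROC}_s$ at level $\mathrm{FP}(\varphi^*)$. For every regression function, every score and every $u\in(0,1)$, this gives
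$$
D(s)\ge\inf_{\varphi\in\mathcal T(s)}\int|\eta-u|\,\big|\varphi-\mathbf 1\{\eta>u\}\big|.\tag{7}
$$

Set
$$
\theta=2^{d+6}\varepsilon/\kappa,\qquad\rho=2^{-d-9}\kappa,\qquad z_*=2\sqrt\theta,
$$
and take $\varepsilon_0$ so small that $z_*\le\kappa/6$. By Lemma 1(b), $H\asymp H_\beta(\theta)$ and $V\asymp V(\theta)$.

Let $\mu(z)$ be the infimum of $\lambda(F^c)$ over $(z,\theta)$-light sets. Let $N(z)$ be the least number of cubes of $G(z^{1/\beta})$ whose union has a $(z,\theta)$-light complement. By Lemma 1(c), $\mu(z_*)\ge3/8$ and $N(z_*)\ge\frac38|G(z_*^{1/\beta})|$. Bounding all larger scales by the choice $F=\emptyset$, we obtain
$$
V\lesssim\sup_{z\le z_*}\frac{\mu(z)}{\theta z},\qquad H\lesssim\sup_{z\le z_*}\frac{N(z)}{z^2}.\tag{8}
$$

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. For a grid cube $Q$ with side $h$ and centre $x_Q$, put $\psi_Q(x)=\psi((x-x_Q)/h)$. This function is supported in the open concentric cube $2Q$ of side $2h$.

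Give the grid $2^d$ colours, according to the parities of the cube indices. Within one colour, the cubes $2Q$ are disjoint.

Let $\gamma\in\{\beta,\beta\wedge1\}$ and $z\le z_*$. Take $h$ to be the smallest power of two that is at least $(C_1z/L)^{1/\gamma}$. A sum $z\sum_Q\xi_Q\psi_Q$ over one colour, with $|\xi_Q|\le3$, has $\gamma$-Hölder constant $O(zh^{-\gamma})$. For a suitable $C_1(\beta,d)$, it follows that
$$
\eta+z\sum_Q\xi_Q\psi_Q\in\Sigma(\gamma,L),\quad\text{with values in }[\kappa/2,1-\kappa/2].\tag{9}
$$

We choose $L_0$ so that this grid refines $G(z^{1/\gamma})$, and so that $4^{d+1}C_1/L_0\le\rho$. Since $z^2\le4\theta$, we then have
$$
\lambda(2Q)\le4^dC_1z/L\le\rho\theta/z\qquad\text{whenever }\gamma\le d.\tag{10}
$$

#### A.6.2 The cost of certification

Let the strategy be sound on $\Sigma(\gamma,L)$, where $\gamma=\beta\wedge1$. We may assume that $\mathbb E_\eta\tau<\infty$. Fix $z\le z_*$.

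**Step 1: Many pairs of sets.** Partition the real line into half-open intervals of length $z$. Call an interval $I$ *crowded* if $\lambda(\eta\in I)>w_0$, where $w_0=\kappa\theta/(6z)$.

A window $[u-z,u+z]$ meets at most three intervals, and it meets the range of $\eta$ only if $1-u\ge\kappa/2$. The preimage of the uncrowded intervals is therefore $(z,\theta)$-light. So the crowded intervals carry total mass at least $\mu(z)$.

For each crowded $I$, choose a colour that carries at least a fraction $2^{-d}$ of $\{\eta\in I\}$. Put $w_1=2^{-d-2}w_0$. By (10), each cube has volume at most $w_1$.

Greedily group the cubes of this colour that meet $\{\eta\in I\}$ into batches, each holding between $w_1$ and $2w_1$ of that set. At least two batches are formed. Pairing them gives at least $4\lambda(\eta\in I)/(9w_0)$ disjoint pairs. In total, there are $\gtrsim z\mu(z)/\theta$ pairs.

**Step 2: Two incompatible alternatives.** Take a pair for $I=[a,a+z)$. Let $U$ and $W$ be the parts of $\{\eta\in I\}$ in its two batches. Define $\eta^U$ by adding $3z\psi_Q$ to $\eta$ for each cube of the first batch, and define $\eta^W$ likewise from the second.

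Use (7) with $u=a+2z$. The integral for a test $\varphi$ under $\eta^U$, and the integral for a test $\varphi'$ under $\eta^W$, are respectively at least
$$
z\int_U(1-\varphi)+z\int_W\varphi\qquad\text{and}\qquad z\int_W(1-\varphi')+z\int_U\varphi' .
$$
Any two tests of $\mathcal T(s)$ are ordered, so these expressions sum to at least $zw_1>2\varepsilon$. Every score therefore has loss greater than $\varepsilon$ under at least one of the two alternatives.

**Step 3: Change of measure.** For one of the alternatives, say $\eta'$, the event that the strategy stops with loss greater than $\varepsilon$ for $\eta'$ has $\mathbb P_\eta$-probability at least $1/2$. By (9) and soundness, its $\mathbb P_{\eta'}$-probability is at most $\delta$.

Apply the chain rule and data processing for relative entropy at time $\tau\wedge t$, and let $t\to\infty$. As in Kaufmann, Cappé and Garivier (2016), this gives
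$$
\mathbb E_\eta\sum_{t\le\tau}\mathrm{kl}\big(\eta(X_t),\eta'(X_t)\big)\ge\mathrm{kl}(1/2,\delta)\ge\tfrac16\log(1/\delta),
$$
where $X_t$ is the $t$-th query and $\mathrm{kl}$ is the Bernoulli relative entropy. Each term is at most $36z^2/\kappa$, and vanishes outside the doubled cubes of the pair. These cubes thus receive $\gtrsim z^{-2}\log(1/\delta)$ queries in expectation.

If $x$ lies in a doubled cube used for $I$, then $\eta(x)$ is within $(L/2)(2h)^\gamma\le2C_1z$ of $I$. So each point is counted for a bounded number of pairs. Summing over the pairs gives $\mathbb E_\eta\tau\gtrsim\mu(z)(\theta z)^{-1}\log(1/\delta)$. By (8),
$$
\mathbb E_\eta\tau\gtrsim V\log(1/\delta).\tag{11}
$$

#### A.6.3 The cost of learning

Let the strategy be sound on $\mathcal N(\eta)$. Fix $z\le z_*$, and use the grid of Section A.6.1 with $\gamma=\beta$.

**Step 1: Removing concentrated cubes.** Call $Q$ *concentrated* if
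$$
\lambda\big(2Q\cap\{|\eta-u|\le4z\}\big)>\rho\theta/z\qquad\text{for some }u\in[0,1].
$$
Let $N_0$ be the number of such cubes. By (10), $N_0=0$ if $\beta\le d$.

In general, let $F$ be $(4z,2\rho\theta)$-light. Each concentrated cube satisfies $\lambda(2Q\setminus F)>\rho\theta/(2z)$, and the doubled cubes overlap at most $2^d$ times. Hence $N_0\lesssim z\lambda(F^c)/\theta$. Taking the infimum over $F$ and using Lemma 1(b), we get
$$
N_0\lesssim z^2V\,\mathbf 1\{\beta>d\}.\tag{12}
$$

For each colour, consider its unconcentrated cubes, and count the fewest that must be removed to leave a $(z,2^{-d}\theta)$-light union. Removing these cubes in all colours, together with the concentrated cubes, leaves a $(z,\theta)$-light set. For some colour, the count $N_1$ therefore satisfies
$$
N_1\ge2^{-d}\big(N(z)-N_0\big).\tag{13}
$$
Let $\mathcal Q$ be the set of unconcentrated cubes of that colour. We may assume that $N_1\ge1$. Draw
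$$
\eta'=\eta+z\sum_{Q\in\mathcal Q}\xi_Q\psi_Q,
$$
where the $\xi_Q$ are independent and uniform on $[-3,-2]\cup[2,3]$.

**Step 2: The alternatives are no more complex.** We show that $\eta'\in\mathcal N(\eta)$ with probability at least $7/8$. Smoothness follows from (9), and $\|\eta'-\eta\|_\infty\le3z_*\lesssim\sqrt\varepsilon$.

For every power of two $y$, fix two $(4y,\theta)$-light sets for $\eta$. Choose the first with objective at most $2H_\beta(\theta)$ in Definition 4, and the second with objective at most $2V(\theta)$. We claim that, with probability at least $7/8$, every such set $F$ is $(y,\theta')$-light for $\eta'$, where $\theta'=C\theta\log(1/\theta)$.

For $y\ge z$, this follows from Lemma 1(a). For $y\le\kappa\theta/4$, it follows from Lemma 1(d). For each remaining $y$ and each $u\in y\mathbb Z\cap[0,1]$, let
$$
Z=\lambda\big(F\cap\{|\eta'-u|\le y\}\big).
$$
At a fixed point $x$, we can write $\eta'(x)=\eta(x)+a\xi$, where $a\ge0$, $|\xi|\le3$, and $\xi$ has density at most $1/2$. If $t=|\eta(x)-u|\ge2y$, then the event $|\eta'(x)-u|\le y$ requires $a\ge t/6$. Its probability is thus at most $\min(1,6y/t)$ for every $t$.

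By lightness, each shell $\{iy\le|\eta-u|<(i+1)y\}$ meets $F$ in mass at most $2\theta/y$. Summing over the shells gives $\mathbb EZ\lesssim(\theta/y)\log(1/\theta)$.

The variable $Z$ is a deterministic term of size at most $\theta/y$, plus independent contributions from the cubes $2Q$. Since $Q$ is unconcentrated, each contribution is at most $\rho\theta/z\le\theta/y$. There are $O(1/\theta)$ triples $(y,u,F)$. By (3) and a union bound, $yZ\lesssim\theta\log(1/\theta)$ for all of them with probability at least $7/8$.

Within $[0,1]$, an arbitrary window of radius $y$ is covered by three grid windows. It meets the range of $\eta'$ only if its centre is at most $1-\kappa/4$. This proves the claim.

Restricting Definition 4 to dyadic scales changes the complexities by constant factors only. So does passing from scale $4y$ to scale $y$ in the objectives, or replacing $\eta$ by $\eta'$ in their weights. The complexities of $\eta'$ at $\theta'$ are therefore at most constant multiples of those of $\eta$ at $\theta$. By Lemma 1(b), $\eta'\in\mathcal N(\eta)$ for $C_0$ large enough.

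**Step 3: Few signs can be learned.** Condition on all the magnitudes $|\xi_Q|$. Each label depends on at most one sign, so the signs remain independent given the history. Let $\omega_Q(t)$ be the posterior mean of the sign of $\xi_Q$ after $t$ queries.

A query changes at most one of these martingales. Because the label $Y$ is binary, the increment has conditional variance
$$
\frac{\mathrm{Cov}(\operatorname{sign}\xi_Q,\,Y)^2}{\mathrm{Var}(Y)}\le\frac{36z^2}\kappa .
$$
Let $t_0=\kappa N_1/(1152z^2)$. Call $Q$ *resolved* if $|\omega_Q(\tau\wedge\lfloor t_0\rfloor)|>1/2$. The expected number of resolved cubes is at most $144z^2t_0/\kappa=N_1/8$.

Suppose, for a contradiction, that $\mathbb E_{\eta'}\tau\le t_0/8$ for every $\eta'\in\mathcal N(\eta)$. Combine Step 2 with two applications of Markov's inequality. With probability at least $5/8$, the strategy stops by time $t_0$ with fewer than $N_1$ resolved cubes.

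**Step 4: Unresolved signs cause a loss.** Condition on such a history, and on the output $\hat s$. By the definition of $N_1$, the union of the unresolved cubes is not $(z,2^{-d}\theta)$-light. There is thus $u\in[\kappa/2,1-\kappa/2]$ for which the sets $U_Q=Q\cap\{|\eta-u|\le z\}$, over unresolved $Q$, have total mass
$$
w>2^{-d-1}\kappa\theta/z .
$$
Each has mass at most $\rho\theta/z\le w/256$. On $U_Q$, the difference $\eta'-u$ has the sign of $\xi_Q$ and magnitude at least $z$.

Choose $\varphi_0\in\mathcal T(\hat s)$ with $\sum_Q\int_{U_Q}\varphi_0=w/2$, and put
$$
Z_-=\sum_Q\mathbf 1\{\xi_Q<0\}\int_{U_Q}\varphi_0,\qquad
Z_+=\sum_Q\mathbf 1\{\xi_Q>0\}\int_{U_Q}(1-\varphi_0).
$$
Every test in $\mathcal T(\hat s)$ lies above or below $\varphi_0$. By (7), the loss under $\eta'$ is at least $z\min(Z_-,Z_+)$.

In an unresolved cube, each sign has posterior probability at least $1/4$. Both $Z_-$ and $Z_+$ therefore have mean at least $w/8$ and variance at most $w^2/2048$. By Chebyshev's inequality, both are at least $w/16$ with probability at least $3/4$. In that case, the loss is at least $zw/16>\varepsilon$.

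Under the prior, the strategy thus stops with loss greater than $\varepsilon$ with probability at least $15/32$. Soundness and Step 2 bound this probability by $\delta+1/8\le1/4$, a contradiction.

**Step 5: Conclusion.** We have shown that $\sup_{\mathcal N(\eta)}\mathbb E_{\eta'}\tau\gtrsim N_1/z^2$. With (8), (12) and (13), this gives
$$
\sup_{\eta'\in\mathcal N(\eta)}\mathbb E_{\eta'}\tau\ge cH-CV\,\mathbf 1\{\beta>d\}.
$$
This proves part 2. Since $\eta\in\mathcal N(\eta)\subset\Sigma(\beta\wedge1,L)$, adding a large multiple of (11) proves part 1. ∎

### A.7 Proof of Corollary 1

For $\eta\le1-\kappa$ and $p\ge\kappa$, Lemma 1(d) shows that $H$ and $V$ are at most polynomial in $1/\varepsilon$. Part 1 then follows from Theorem 2, Proposition 1(2) and Theorem 3(2). The lower bound in part 2 follows from Proposition 1(3) and Theorem 3(1).

For the upper bound in part 2, replace steps 2 and 3 of Algorithm 2 by one call to
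$$
\mathrm{BAND}(\beta,\ L\vee1,\ \theta/2,\ \delta_r,\ n,\ K).
$$
Stop if the run is complete, and return the lower endpoint of the band.

On $\Sigma(\beta,L)$, Theorem 4 shows that round $r$ returns a score with $M_{1/2}>\theta$ with probability at most $\delta_r$. Soundness follows as in Step 1 of the proof of Theorem 2.

By (3), Lemma 1 and Theorem 4(3), a round stops with probability at least $1-1/16-\delta_r>3/4$ once
$$
2^r\ge Cr^c(H+1/p)\log(1/\delta).
$$
The summation in Step 2 of that proof then bounds the expected cost. For small $\varepsilon$, throughout $\mathcal N(\eta)$, the value of $p$ is bounded below and $H\lesssim\varepsilon^{-1-d/(2\beta)}\log^{C_0}(1/\varepsilon)$. This gives the stated bound. ∎
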